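\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Elementary Proofs of Depth-Width Tradeoffs\\ for Transformers on Graph Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph tasks offer a precise way to measure what a shallow transformer gains from width. Yehudai et al.\ (2025) established a width hierarchy for graphs on $n$ nodes. Linear width suffices for several basic tasks and is essentially necessary for $2$-cycle detection. Width $O(n^{2-1/k})$ suffices for counting $k$-node subgraphs. Eulerian cycle verification needs nearly quadratic width, under the $1$ vs.\ $2$ cycle conjecture. We give short, self-contained proofs of all six theorems of this hierarchy. The nearly quadratic lower bound, which rested on two simulation theorems, follows from counting how many numbers each step of a transformer reads. The linear lower bound follows from counting tournaments. Subgraph counting takes two sums, and hence two single-head layers.
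\end{abstract}

\section{Introduction}

A transformer \cite{vaswani} can be enlarged by adding layers (\emph{depth}) or by increasing its embedding dimension (\emph{width}). Layers run one after another, while the coordinates within a layer are processed in parallel. It is therefore useful to know how much width a task requires when depth is fixed.

The main result of Yehudai et al.\ \cite{source} answers this for a range of graph tasks. It is a hierarchy of six theorems, listed in Table~\ref{tab}, whose top level is a nearly quadratic lower bound. Its proof combines constructions tailored to each task with substantial outside results. These are the simulation of Massively Parallel Computation (MPC) by transformers, the converse simulation, and the theory of restricted isometries. We ask:
\begin{quote}
\emph{Can the width hierarchy be derived directly from the definition of attention?}
\end{quote}

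We show that it can, using three observations.
\begin{enumerate}
\item With linear width, one head lets every token sum vectors over any set of tokens it chooses.
\item Tokens affect one another only through their queries, keys and values.
\item Each number in a transformer of width $m$ on $n$ tokens is computed from $O(m+n)$ earlier numbers.
\end{enumerate}
Section~\ref{sec:linear} treats linear width and Section~\ref{sec:super} treats larger widths. We keep the theorem numbers of \cite{source}, and each statement is at least as strong as its counterpart there. The proofs use no cited result, apart from the conjecture that is the hypothesis of Theorem~\ref{thm:euler}.

The largest savings are in Theorems~\ref{thm:lower}, \ref{thm:euler} and~\ref{thm:count}. In Theorem~\ref{thm:degree}, a short combinatorial lemma replaces the imported compressed sensing results. Theorems~\ref{thm:onetwo} and~\ref{thm:power} already had simple constructions. We keep those ideas and state them as instances of the first observation.

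\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllp{3.7cm}p{3.2cm}@{}}
\toprule
Theorem & Task & Width & Proof in \cite{source} & Proof here\\
\midrule
\ref{thm:onetwo} & $1$ vs.\ $2$ cycles & $O(n)$ & own construction & one sum\\
\ref{thm:lower} & $2$-cycles & $\Omega(n/\log n)$ & protocol for disjointness & pigeonhole\\
\ref{thm:power} & $A^L$ & $O(n)$ & own construction & $L-1$ sums\\
\ref{thm:degree} & $2$-cycles, degree $d$ & $O(d\log n)$ & restricted isometries & union bound, induction\\
\ref{thm:euler} & Eulerian verification & $n^{2-o(1)}$ needed & two simulation theorems & fan-in count\\
\ref{thm:count} & $k$-node subgraphs & $O(n^{2-1/k})$ & three-stage construction & two sums\\
\bottomrule
\end{tabular}
\caption{The hierarchy for constant depth, a constant number of heads and logarithmic precision. Theorem~\ref{thm:euler} is conditional.}
\label{tab}
\end{table}

\section{Related Works}

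\paragraph{Expressive power of transformers}
Merrill and Sabharwal \cite{merrill} simulate transformers by threshold circuits. Sanford, Hsu and Telgarsky \cite{sht24} prove simulations in both directions between transformers and MPC, and Sanford et al.\ \cite{sfh24} sharpen the simulation of MPC. We instead view a transformer as a circuit with arbitrary gates and give each gate a machine. Evaluating a circuit this way is standard; see \cite{rvw} and \cite[Section 3.1]{ns}.

\paragraph{Graph tasks and communication}
We know of no other proofs of the hierarchy of \cite{source}. The closest later work is by Bechler-Speicher et al.\ \cite{lost}, who obtain a linear lower bound for triangle counting, again through set disjointness. Our pigeonhole proof applies the classical fooling-set argument \cite{kn} to the transformer itself. Like \cite{source}, we count subgraphs with the partition scheme of Dolev, Lenzen and Peled \cite{dlp}.

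\paragraph{Sparse embeddings}
The bounded-degree construction of \cite{source} uses vectors from \cite{sht23}, which come from restricted isometries \cite{ct}. Bangachev et al.\ \cite{bbkp} obtain related separating vectors from the Johnson--Lindenstrauss and Maurey lemmas. We need exactly prescribed inner products, and get them from two familiar facts about expanders. Small sets have many unique neighbors \cite{ss,bgiks}, and the neighborhood of a small set contains few other neighborhoods \cite{kdxh}.

\section{Problem setting and notations}

\subsection{Transformers}
We work in the model of \cite{source}. There are $n$ tokens, and token $i$ has a state $x_i^{(\ell)}\in\R^m$ after layer $\ell\le L$. In each layer, head $h\in[H]$ applies linear maps to the state of token $i$ to form a query, a key and a value $q_i^h,k_i^h,v_i^h\in\R^m$. The layer computes
\[
z_i^h=\frac{\sum_j \exp(\inner{q_i^h,k_j^h})\,v_j^h}{\sum_j \exp(\inner{q_i^h,k_j^h})},
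\qquad
x_i^{(\ell)}=g_\ell\Big(x_i^{(\ell-1)}+\sum_{h=1}^H z_i^h,\ i\Big).
\]
We call $\inner{q_i^h,k_j^h}$ a \emph{score}. The MLP $g_\ell$ is an arbitrary function. Without residual connections, the term $x_i^{(\ell-1)}$ is omitted. For a decision task, the answer may be any fixed function of the first coordinates of the $n$ final states.

Every stored number is a $p$-bit fixed-point \emph{word}, rounded deterministically, with $p=O(\log n)$ unless stated otherwise. For fixed $k$ and $L$, the MLPs in our constructions are computed by polynomial-size circuits, and hence by polynomial-size ReLU networks.

\paragraph{Graph Inputs}
Token $i$ receives row $A_i$ of the adjacency matrix and starts in state $x_i^{(0)}=g_0(A_i,i)$. The same input MLP is used in the proof of Theorem 4.4 of \cite{source}. In our other constructions it can be replaced by one extra layer with zero values. As in the proof of Theorem 4.2 of \cite{source}, the bound $m$ also applies to the queries and keys of the first layer.

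\section{The Expressive Power of a Linear Embedding Dimension}\label{sec:linear}

Three of our constructions use the same operation (Lemma~\ref{lem:sum}). If each token $i$ knows a set $S_i\subseteq[n]$ and a vector $u_i\in\Z^r$, then one head of width $O(n+r)$ gives token $i$ the exact sum $\sum_{j\in S_i}u_j$. Appendix~\ref{app:linear} contains the proofs for this section.

\subsection{One sum for $1$ vs.\ $2$ cycle detection}

The task is to distinguish a cycle of length $n$ from two disjoint cycles of length $n/2$.

\begin{theorem}\label{thm:onetwo}
A transformer with one layer, one head and width $O(n)$ solves the $1$ vs.\ $2$ cycle problem.
\end{theorem}

As in \cite{source}, each node writes its neighbors into its own coordinates, so the sum describes the graph.

\subsection{Tournaments and matrix powers for $2$-cycle detection}

A $2$-cycle consists of edges $u\to v$ and $v\to u$ with $u\ne v$. One lower bound covers both dense and sparse graphs, at every precision $p$.

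\begin{theorem}\label{thm:lower}
Let $1\le d<n$. Suppose a transformer detects $2$-cycles in all directed $n$-node graphs with in- and out-degrees at most $d$. Then $mpHL\ge d/16$, and without residual connections $mpH\ge d/16$. For unrestricted graphs, both bounds are $\Omega(n)$.
\end{theorem}

The idea in the dense case is that a tournament has no $2$-cycle, but the rows of any two distinct tournaments can be mixed to create one. If the two produced the same queries, keys, values and outputs, so would the mixture. These numbers must therefore identify the tournament, which takes $\binom n2$ bits.

For the upper bound, the diagonal of $A^2$ reveals the $2$-cycles once loops are deleted.

\begin{theorem}\label{thm:power}
A transformer with $L-1$ layers, one head and width $O(n)$ outputs row $i$ of $A^L$ at token $i$, for every graph. It uses words of $O(L\log n)$ bits.
\end{theorem}

This precision is logarithmic for fixed $L$, and in general it is needed to write the entries of $A^L$.

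\subsection{Sublinear width for bounded degree graphs}

\begin{theorem}\label{thm:degree}
Let $n\ge2$ and $1\le d\le n$. A transformer with one layer, one head and width $O(d\log n)$ reports at each token whether its node lies on a $2$-cycle, for every graph of out-degree at most $d$. This width is optimal up to logarithmic factors.
\end{theorem}

Following \cite{source}, the score of a pair adds a test for $i\to j$ to a test for $j\to i$. We build the tests from small integers. A node on no $2$-cycle attends to itself, so the dummy token of \cite{source} is not needed.

\section{The expressive power of sub-quadratic embedding dimension}\label{sec:super}

At width $O(n^2)$, one sum collects the whole adjacency matrix. We next consider a task that needs almost this much width, and a family of tasks that need polynomially less. Appendix~\ref{app:super} contains the proofs.

\subsection{A direct lower bound for Eulerian cycle verification}

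The input is a directed multigraph with a list of \emph{fragments}, each a pair of consecutive edges. Each token sees the fragments passing through its node. The task is to decide whether the fragments chain into one Eulerian cycle.

\begin{theorem}\label{thm:euler}
Assume the $1$ vs.\ $2$ cycle conjecture (Conjecture~\ref{conj}) and fix $\epsilon>0$. A transformer with width $m=O(n^{2-\epsilon})$ and $H=n^{O(1)}$ heads that solves Eulerian cycle verification on $n$-node multigraphs with self loops has depth $L=\Omega(\log n)$. This holds even if all in- and out-degrees are at most $n$.
\end{theorem}

We keep the reduction idea of \cite{source}: walk along a graph with $\Theta(n^2)$ vertices, turn around at one place, and fold the vertices onto $n$ nodes. The original proof implements this reduction inside a second transformer with $\Theta(n^2)$ tokens, using \cite[Theorem 1]{sfh24} for routing. Applying the conjecture to that transformer then requires the converse simulation \cite[Theorem 3.4]{sht24}.

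Neither the second transformer nor the two theorems are needed. An MPC protocol can prepare the $n$ tokens directly. After that, each number in the transformer is computed from $O(m+n)$ others, and these fit on one machine.

The number of heads is left implicit in \cite{source}. The converse simulation requires $mH=O(n^{2-\epsilon'})$ for some $\epsilon'>0$, so our assumption on $H$ is weaker.

\subsection{Two sums for sub-graph counting}

\begin{theorem}\label{thm:count}
Let $G'$ be a graph with $k\le n$ nodes. A transformer with two layers, one head and width $O(n^{2-1/k})$ counts the copies of $G'$ in any $n$-node graph. It uses words of $O(k\log n)$ bits, and both implied constants are absolute.
\end{theorem}

As in \cite{dlp,source}, we split the nodes into about $n^{1/k}$ parts and assign each $k$-tuple of parts to a token. The complete rows of a part occupy only $O(n^{2-1/k})$ coordinates, so they need no pruning or staging. One sum fetches the rows, and another adds the local counts.

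This also completes the construction of \cite{source}. As written, that construction keeps only the edges inside each part and ends with a test for presence. Ours keeps the edges between parts and returns the exact count.

\section{Discussion and Future Work}

The hierarchy follows from elementary properties of attention, and all its upper bounds hold with one head and no extra tokens. Two gaps remain. The width needed to count a general fixed subgraph is not determined by these bounds. The nearly quadratic lower bound is also still conditional. Removing the condition for degree-$n$ multigraphs may be difficult, since lower bounds for multi-layer encoders are known to imply new circuit lower bounds \cite{cpw}.

\appendix

\section{Proofs from Section~\ref{sec:linear}}\label{app:linear}

\subsection{Sums by attention}

We use the standard approximation of hard attention. Suppose the scores of token $i$ are integer multiples of $c>0$, and all values have entries in $[-B,B]$, with $B\ge1$. The set $M_i$ of tokens with the highest score receives equal weights, and the other tokens receive total weight at most $ne^{-c}$. So $z_i$ is within $2Bne^{-c}$ of the mean value over $M_i$. With $c=\lceil\ln(32Bn^2)\rceil$ and rounding error at most $1/(16n)$, we get
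\begin{equation}\label{eq:hard}
\Big\|z_i-\frac1{|M_i|}\sum_{j\in M_i}v_j\Big\|_\infty\le\frac1{8n}.
\end{equation}
We always direct the values into a block of coordinates that holds zeros. The MLP then sees both $z_i$ and the old state. A token \emph{knows} a quantity if its current MLP can compute it.

\begin{lemma}\label{lem:sum}
Suppose each token $i$ knows $S_i\subseteq[n]$ and $u_i\in\Z^r$ with $\|u_i\|_\infty\le B$. After one more single-head layer, token $i$ knows $\sum_{j\in S_i}u_j$. The layer uses $2n+2r$ reusable coordinates of $O(\log(nB))$ bits and preserves all others.
\end{lemma}

\begin{proof}
Token $i$ stores the indicator $\mathbf 1_{S_i}$, the unit vector $e_i$, the vector $u_i$ and $r$ zeros. Take query $c\mathbf 1_{S_i}$, key $e_i$ and value $u_i$. If $S_i\neq\emptyset$ then $M_i=S_i$, so by \eqref{eq:hard} the sum is the integer vector nearest to $|S_i|z_i$. This formula also holds for $S_i=\emptyset$.
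\end{proof}

\subsection{Proof of Theorem~\ref{thm:onetwo}}

Let $a_i<b_i$ be the neighbors of $i$. Apply Lemma~\ref{lem:sum} with $S_i=[n]$ and $u_i=(a_ie_i,b_ie_i)\in\Z^{2n}$. The sum lists the neighbors of every node, and the MLP tests connectivity. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $F$ be the undirected graph on $[n]$ formed by $\lfloor n/(d+1)\rfloor$ disjoint cliques of size $d+1$, with any remaining nodes isolated. It has at least $nd/4$ edges, and no orientation of $F$ has a $2$-cycle.

Put $r=L$ if there are residual connections and $r=1$ otherwise. The \emph{record} of an input consists of all queries, keys and values in the first $r$ layers, together with the $n$ output words. It has at most $4nmpHr$ bits. We show that distinct orientations of $F$ have distinct records. This gives $4nmpHr\ge nd/4$, as required.

Suppose orientations $G_1,G_2$ have the same record, with $u\to v$ in $G_1$ and $v\to u$ in $G_2$. Let $G^*$ take row $u$ from $G_1$ and every other row from $G_2$. It has a $2$-cycle. It also obeys the degree bound, because its edges lie along $F$.

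Through layer $r$, each token has the same state on $G^*$ as on the graph that supplied its row. This is true at the input. If it is true before a recorded layer, then the queries, keys and values of that layer on $G^*$ are the recorded ones. The attention outputs therefore agree on all three graphs, and the rest of the layer acts on each token separately.

Hence $G^*$ produces the recorded output words. For $r=L$ we have just shown this. Without residual connections, it holds because the first layer's attention outputs determine everything after them. So the transformer gives the same answer on $G^*$ and $G_1$, a contradiction. \qed

\medskip\noindent
The proof never uses the dimension of the states, so it also applies when the residual connection carries the full input row.

\subsection{Proof of Theorem~\ref{thm:power}}

Rows of successive powers satisfy $(A^{\ell+1})_i=\sum_{j:A_{ij}=1}(A^\ell)_j$. Keep $A_i$ in token $i$ and apply Lemma~\ref{lem:sum} for $\ell=1,\dots,L-1$, with $r=n$ and $B=n^L$. \qed

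\subsection{Proof of Theorem~\ref{thm:degree}}

\begin{lemma}\label{lem:vectors}
Let $n\ge2$ and $s\ge1$. There are $y_1,\dots,y_n\in\{0,1\}^r$, with $r=O(s\log n)$, with the following property. For every $S\subseteq[n]$ of size at most $s$ and every $b\in\{0,1\}^S$, some $\phi\in\Z^r$ with $\|\phi\|_\infty=O(s\log n)$ satisfies
\[
\inner{\phi,y_j}=b_j\quad(j\in S),\qquad \inner{\phi,y_j}\ge3\quad(j\notin S).
\]
\end{lemma}

\begin{proof}
Let $D=\lceil\log_2n\rceil$ and take $2D$ blocks of $512s$ coordinates. Give each $y_j$ one $1$ per block, placed uniformly and independently. Write $\Gamma(T)$ for the union of the supports of the $y_j$ with $j\in T$. With positive probability,
\begin{equation}\label{eq:expand}
|\Gamma(T)|\ge\tfrac32D|T|\qquad\text{whenever }|T|\le2s.
\end{equation}
Indeed, for $|T|=t\le2s$, each of the $2Dt$ choices repeats an earlier one with conditional probability at most $2^{-8}$. Failure needs more than $Dt/2$ repeats, which has probability at most $2^{2Dt}2^{-4Dt}\le n^{-2t}$. The union bound gives $\sum_{t=1}^{2s}n^{-t}<1$. Fix vectors satisfying \eqref{eq:expand}.

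On any $T$ with $|T|\le2s$, we can realize any targets $\inner{\phi,y_j}\in\{0,1,3\}$ by an integer vector with $\|\phi\|_\infty\le3|T|$. We use induction, starting from $\phi=0$. At least $2|\Gamma(T)|-2D|T|\ge D|T|$ coordinates are covered by exactly one member of $T$, so some $j\in T$ has $D$ such coordinates. Solve the problem for $T\setminus\{j\}$. Overwrite these $D$ entries of $\phi$ by the negatives of the other $D$ entries in the support of $y_j$, and add the target of $j$ to one of them. This meets the new target, preserves the others, and raises the norm by at most $3$.

Apply this to $T=\{j:\Gamma(\{j\})\subseteq\Gamma(S)\}$, with targets $b_j$ on $S$ and $3$ on $T\setminus S$. Here $|T|<2s$, since $2s$ members would cover at least $3Ds>|\Gamma(S)|$ coordinates. Finally, set every entry outside $\Gamma(S)$ to $12Ds+3$. The inner products on $T$ do not change. Every other $y_j$ meets such an entry, so $\inner{\phi,y_j}\ge12Ds+3-2D\cdot6s=3$.
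\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Use the lemma with $s=d+1$. Token $i$ stores $y_i$, $i$, $i^2$ and a vector $\phi_i$ for which $\inner{\phi_i,y_j}$ is $1$ if $j=i$, is $0$ if $j\ne i$ and $i\to j$, and is at least $3$ otherwise. Take query $-c(\phi_i,y_i)$, key $(y_i,\phi_i)$ and value $(i,i^2)$.

The score $-c(\inner{\phi_i,y_j}+\inner{\phi_j,y_i})$ is $0$ if $i$ and $j$ form a $2$-cycle, is $-2c$ if $j=i$, and is at most $-3c$ otherwise. So $M_i$ is the set of $2$-cycle partners of $i$ if there are any, and $\{i\}$ if there are none. The mean of $(j-i)^2$ over $M_i$ is at least $1$ in the first case and $0$ in the second. By \eqref{eq:hard}, the number $z_{i,2}-2iz_{i,1}+i^2$ is within $(2n+1)/(8n)<1/2$ of this mean, so the MLP can tell the cases apart.

Optimality follows from Theorem~\ref{thm:lower} with degree bound $\min(d,n-1)$.
\end{proof}

\section{Proofs from Section~\ref{sec:super}}\label{app:super}

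\subsection{The $1$ vs.\ $2$ cycle conjecture}

In an MPC protocol with local memory $s$, the edge list of the input graph is split among machines that hold $s$ words of logarithmic length each. In a round, every machine performs an arbitrary local computation, then sends and receives at most $s$ words.

\begin{conjecture}[{\cite[Conjecture 2.4]{sht24}}]\label{conj}
Fix $\gamma>0$ and $0<\delta<1$. An MPC protocol with $\Theta(N^{1+\gamma-\delta})$ machines and local memory $O(N^\delta)$ needs $\Omega(\log N)$ rounds to distinguish one cycle on $N$ vertices from two cycles on $N/2$ vertices each.
\end{conjecture}

\subsection{Proof of Theorem~\ref{thm:euler}}

We recall the formal task from \cite{source}. An edge is a triple (tail, head, label), with distinct labels in $[|E|]$. A fragment is a pair of edges $(e,e')$ such that $e$ ends at the node where $e'$ starts. An instance has $|E|$ fragments. It is accepted if every edge lies in exactly two fragments, and the fragments can be ordered cyclically so that the second edge of each is the first edge of the next. Token $i$ starts from an arbitrary function of $i$ and the set $P_i$ of fragments with middle node $i$. In our instances, $P_i$ also determines row $i$ of the adjacency matrix.

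\begin{proof}
We may assume $\epsilon\le1$ and $L\le\log n$. Put $b=2\lfloor n/4\rfloor$ and $N=nb=\Theta(n^2)$. Let $C$ be a $1$ vs.\ $2$ cycle instance on $[N]$. We decide it in $O(L+1)$ rounds.

\emph{The instance.} Replace each edge of $C$ by two opposite arcs. Define a permutation of the arcs by $\pi(u,v)=(v,w)$, where $w$ is the other neighbor of $v$ if $v\ne1$, and $w=u$ if $v=1$. If $C$ is one cycle, then iterating $\pi$ goes around it, turns at vertex $1$, and goes around the other way, using every arc. If $C$ is two cycles, no orbit meets both. So $\pi$ has a single orbit exactly when $C$ is connected.

Let $f(v)=\lceil v/b\rceil\in[n]$. Regard the arc $(u,v)$ as an edge from $f(u)$ to $f(v)$, labeled $2u-1$ if $v$ is the smaller neighbor of $u$ and $2u$ otherwise. Take the fragments $(e,\pi(e))$. All in- and out-degrees equal $2b\le n$, and the instance is accepted exactly when $\pi$ has a single orbit.

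To prepare the tokens, send each edge $\{u,v\}$ to machines $f(u)$ and $f(v)$. Machine $f(u)$ then sends each arc $(u,v)$, with its label, to machine $f(v)$. After these $O(1)$ rounds, machine $i$ has received $O(n)$ words and knows $P_i$. It computes $x_i^{(0)}$.

\emph{The transformer.} View each layer as a circuit whose gates output one word each:
\begin{itemize}
\item a score, or a coordinate of a value, depends on at most two states, or $2m$ words;
\item a coordinate of $z_i^h$ depends on $n$ scores and $n$ value coordinates;
\item a coordinate of $\sum_hz_i^h$ is computed by an $n$-ary addition tree, of constant depth since $H=n^{O(1)}$;
\item a coordinate of $x_i^{(\ell)}$ depends on $x_i^{(\ell-1)}$ and $\sum_hz_i^h$, or $2m$ words.
\end{itemize}
One last gate reads the $n$ output words and gives the answer. The circuit has polynomial size, depth $O(L+1)$ and fan-in $O(m+n)$. Placing a constant-depth $n$-ary tree of copying gates after each input and each gate makes the fan-out at most $n$, and preserves these bounds.

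Give each input word and each gate its own machine, which waits for its arguments and forwards its value. This decides $C$ in $O(L+1)$ rounds, with polynomially many machines and local memory $O(m+n)=O(N^{1-\epsilon/2})$. Conjecture~\ref{conj} gives $L=\Omega(\log N)=\Omega(\log n)$.
\end{proof}

\noindent
If the first layer acts on an input encoding of dimension larger than $m$, the same proof applies with the $O(n)$ words of $P_i$ in place of $x_i^{(0)}$.

\subsection{Proof of Theorem~\ref{thm:count}}

Let $q=\lfloor n^{1/k}\rfloor$ and $b=\lceil n/q\rceil\le4n^{1-1/k}$. Split $[n]$ into parts $I_1,\dots,I_q$ of size at most $b$. Write each adjacency row as $\lceil n/k\rceil$ integers of $k$ bits. Let $R_a$ be the concatenation of the rows of $I_a$, padded with zeros to length $b\lceil n/k\rceil$. For $j\in I_a$, let $w_j$ be $R_a$ with every row except row $j$ set to zero. Token $j$ knows $w_j$, and forms
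\[
u_j=(w_j,\ aw_j,\ \dots,\ a^{k-1}w_j).
\]
This vector has dimension $kb\lceil n/k\rceil\le8n^{2-1/k}$ and entries at most $2^kn$.

Assign the $q^k\le n$ tuples $t\in[q]^k$ to distinct tokens. By Lemma~\ref{lem:sum}, the token of $t$ obtains the sum of $u_j$ over $I_{t_1}\cup\dots\cup I_{t_k}$. This consists of the vectors
\[
\sum_{a\in\{t_1,\dots,t_k\}}a^eR_a,\qquad e=0,\dots,k-1.
\]
They form a Vandermonde system with at most $k$ distinct points, so they determine $R_{t_1},\dots,R_{t_k}$.

Identify the nodes of $G'$ with $[k]$. The token of $t$ counts the edge-preserving injections $\psi:[k]\to[n]$ with $\psi(h)\in I_{t_h}$ for all $h$. Unassigned tokens count zero. Every embedding of $G'$ belongs to exactly one tuple. A second use of Lemma~\ref{lem:sum}, with $S_i=[n]$ and $B=n^k$, therefore gives the total number of embeddings. Dividing by $|\mathrm{Aut}(G')|$ gives the number of copies. \qed

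\end{document}
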